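# Condition Measures and the Limits of Stability of Barrier Solutions of a Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A barrier method replaces the linear program with data $d=(A,b,c)$ by a problem

$$\min\{c^Tx+\phi(x): Ax=b,\ x\ge0\}.$$

For the logarithmic barrier, Nunez and Freund bounded the Lipschitz constant of the solution, as a function of $d$, in terms of Renegar's distance to ill-posedness $\rho(d)$. We determine how far this constant can be reduced by changing the barrier. We use Euclidean norms, and we require $\epsilon$-optimal solutions, for small $\epsilon$, on all instances with $n$ variables, $\|d\|\le1$ and $\rho(d)\ge1/\kappa$, where $\kappa$ is fixed and sufficiently large.

The logarithmic barrier gives a Lipschitz constant of order $n/\epsilon$. We show that the best possible order is $n^{1/4}/\epsilon$, and that an explicit barrier attains it. The lower bound allows $\phi$ to depend arbitrarily on $A$ and $b$, though not on $c$. More generally, it holds for every solution rule that is monotone in $c$. If a residual $\|Ax-b\|\le\delta\le\epsilon$ is tolerated, the best order for monotone rules is $\min\{n^{1/4}/\epsilon,\ 1/\sqrt{\epsilon\delta}\}$. Monotonicity cannot be omitted: a nonconstructive argument gives an exactly feasible rule with constant of order $1/\epsilon$ in every dimension.

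## 1 Introduction, notation, and definitions

A data instance $d=(A,b,c)$, with $A\in\Re^{m\times n}$, defines the linear program

$$z(d)=\min\{c^Tx: Ax=b,\ x\ge0\}.$$

Its central trajectory is traced by the minimizer of $c^Tx+\mu p(x)$ over the feasible region, where $p(x)=-\sum_j\ln x_j$ and $\mu>0$. This point is within $n\mu$ of optimal and, unlike an exact optimal solution, it responds to the data in a Lipschitz manner. Nunez and Freund [14, Theorem 4.1] made this quantitative. For normalized data with bounded condition number, and accuracy $\epsilon=n\mu\le1$, their Lipschitz constant has order $n^2/\epsilon^2$. We ask how far such a bound can be improved by a better analysis, by a better barrier, or by giving up barriers.

Let $\mathcal F$ be the set of instances for which both $\{Ax=b,\ x>0\}$ and $\{A^Ty<c\}$ are solvable. Given norms on $\Re^n$ and $\Re^m$, with duals $\|\cdot\|_*$, put $\|d\|=\max\{\|A\|,\|b\|,\|c\|_*\}$, where $\|A\|$ is the operator norm. For $d\in\mathcal F$, the distance to ill-posedness $\rho(d)$ is the distance from $d$ to the complement of $\mathcal F$, and the condition number is $\mathcal C(d)=\|d\|/\rho(d)$. **All vector norms are Euclidean unless a statement says otherwise.** We write $u_+$ and $u_-=(-u)_+$ for the positive and negative parts of a vector.

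Fix $\kappa\ge1$, and let $\mathcal W_n$ consist of the instances with $n$ variables and any number of rows such that

$$d\in\mathcal F,\qquad \|d\|\le1,\qquad \rho(d)\ge1/\kappa .$$

Up to scaling, these are the instances in $\mathcal F$ with $\mathcal C(d)\le\kappa$. The constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\kappa$.

An *$(\epsilon,\delta)$-rule* assigns to each $d\in\mathcal W_n$ a point $x(d)$ with

$$x(d)\ge0,\qquad \|Ax(d)-b\|\le\delta,\qquad c^Tx(d)\le z(d)+\epsilon .$$

Its *Lipschitz constant* is the supremum of $\|x(\bar d)-x(d)\|/\|\bar d-d\|$ over distinct $d,\bar d\in\mathcal W_n$ with equally many rows. A rule is *monotone* if

$$(\bar c-c)^T\big(x(A,b,\bar c)-x(A,b,c)\big)\le0 \tag{1}$$

whenever both instances are in $\mathcal W_n$. For example, raising the cost of one variable must not increase that variable.

Suppose that $x(d)$ minimizes $c^Tx+\phi_{A,b}(x)$ with a finite minimum, where $\phi_{A,b}$ is any extended-real-valued function that does not depend on $c$. Adding the optimality inequalities for $c$ and $\bar c$ gives (1). Thus the logarithmic, volumetric [22], universal [13] and entropic [3] barriers all give monotone rules when their weight is chosen independently of $c$. So do penalty functions and regularizers.

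Let $L_{\rm mon}$ and $L_{\rm all}$ be the infima of the Lipschitz constants of monotone and of arbitrary $(\epsilon,\delta)$-rules. Let $L_{\log}$ be the infimum over those rules given by the logarithmic barrier with a data-independent $\mu$. We prove that there is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $n\ge9$, $0<\epsilon\le1/4000$ and $0\le\delta\le\epsilon$,

$$L_{\log}=\Theta\Big(\frac n\epsilon\Big),\qquad L_{\rm mon}=\Theta\Big(\min\Big\{\frac{n^{1/4}}{\epsilon},\ \frac1{\sqrt{\epsilon\delta}}\Big\}\Big),\qquad L_{\rm all}=\Theta\Big(\frac1\epsilon\Big), \tag{2}$$

where $1/0=\infty$. The middle estimate is the main result. Taken together, the estimates show that an $\epsilon$-optimal rule can have any two of the following properties, but not all three: exact feasibility, monotonicity, and a Lipschitz constant independent of $n$. We treat only primal solutions, and we do not determine the best dependence on $\kappa$.

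The measures $\rho(d)$ and $\mathcal C(d)$ are due to Renegar [18, 19], and Freund and Vera [7] characterized them through auxiliary optimization problems. Nunez and Freund extended their estimates to semidefinite programs in [15]. Holder, Sturm and Zhang [8] and Sturm and Zhang [21] studied the response of central solutions to the right-hand side. These four works on trajectories [8, 14, 15, 21] concern the logarithmic barrier. Allamigeon, Gaubert and Vandame [1] obtained a lower bound for all self-concordant barriers, but on iteration counts rather than sensitivity.

Trade-offs between accuracy and Lipschitz continuity have been studied by Epasto et al. [6] for optimization over a fixed simplex, and by Kumabe and Yoshida [10] for graph problems. In convex geometry, the Steiner point selects a point from every convex body with a Lipschitz constant of order $\sqrt n$ in the Hausdorff distance, and that order is optimal; see Przesławski and Yost [17]. The last estimate in (2) shows that this obstruction does not carry over to well-conditioned linear programs. We know of no earlier lower bound for this class that grows with $n$ and applies to all barriers.

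Section 2 builds well-conditioned instances in high dimension. Section 3 contains the lower bounds, chiefly Theorem 3.1, and Section 4 contains the matching upper bounds. Those two sections also show that the norm matters: in the maximum norm, the logarithmic barrier already has the best order among all exactly feasible rules. Section 5 proves a selection lemma, from which the upper bound on $L_{\rm all}$ follows.

## 2 Properties of well-conditioned data instances

The first two lemmas are standard (compare [7, 18]) and hold for arbitrary norms. We prove them in the form that we need.

**Lemma 2.1** *Let $\varrho>0$. Then $d\in\mathcal F$ and $\rho(d)\ge\varrho$ if and only if*

*(a) $\max\{\|v\|_*,\,-b^Tu\}\ge\varrho\|u\|_*$ whenever $A^Tu\le v$, and*

*(b) $\max\{\|Ax\|,\,c^Tx\}\ge\varrho\|x\|$ whenever $x\ge0$.*

For Euclidean norms it suffices to test (a) with $v=(A^Tu)_+$.

**Proof:** By [14, Lemma 2.1], an instance lies in the closure of the complement of $\mathcal F$ exactly when it has a certificate of one of two kinds:

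- a vector $u\ne0$ with $A^Tu\le0$ and $b^Tu\ge0$;
- a vector $x\ge0$, $x\ne0$, with $Ax=0$ and $c^Tx\le0$.

Suppose that $\|\bar d-d\|<\varrho$. A certificate $u$ for $\bar d$ violates (a) with $v=(A-\bar A)^Tu$, and a certificate $x$ for $\bar d$ violates (b).

Conversely, suppose that (a) fails, with $\|u\|_*=1$. Choose $\bar u$ with $\|\bar u\|=\bar u^Tu=1$. Then $u$ is a certificate for $(A-\bar uv^T,\ b+(b^Tu)_-\bar u,\ c)$. If (b) fails, with $\|x\|=1$, choose $\bar x$ with $\|\bar x\|_*=\bar x^Tx=1$. Then $x$ is a certificate for $(A-Ax\bar x^T,\ b,\ c-(c^Tx)_+\bar x)$. Each of these instances is at distance less than $\varrho$ from $d$. **q.e.d.**

**Lemma 2.2** *Let $d\in\mathcal W_n$, with primal and dual optimal solutions $x^*$ and $y^*$. Then $|z(d)|\le\kappa$, $\|x^*\|\le\kappa^2$ and $\|y^*\|_*\le\kappa^2$. Moreover, $\|u\|_*\le\kappa\|A^Tu\|_*$ for all $u$.*

**Proof:** Write $z=z(d)$. Lemma 2.1 gives $\|x^*\|\le\kappa\max\{1,z\}$ and $\|y^*\|_*\le\kappa\max\{1,-z\}$. If $z\ge0$, then $z=b^Ty^*\le\kappa$. If $z\le0$, then $-z=-c^Tx^*\le\kappa$. The first three bounds follow. For the last, choose the sign of $u$ so that $b^Tu\ge0$ and apply (a) with $v=A^Tu$. **q.e.d.**

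High-dimensional members of $\mathcal W_n$ take some work to find. For instance, the box $0\le x_j\le n^{-1/2}$ is made empty by a perturbation of size about $n^{-1/2}$. We will replace upper bounds by penalties built from the following theorem of Kashin [9]; see also [16, Chapter 6].

**Proposition 2.1** *There is an absolute constant $\gamma\in(0,1/2]$ such that, for every even $l$, some subspace $E\subset\Re^l$ satisfies $\|w\|_1\ge2\gamma\sqrt l\,\|w\|$ for all $w\in E\cup E^\perp$.*

We set $\kappa_0=100/\gamma$.

**Lemma 2.3** *For every $l\ge2$ there are a matrix $G$ with $l$ columns (and possibly no rows) and a vector $g\ge0$ such that $\|G\|\le1$, $\|g\|\le3$, and*

$$\|(G^Tu)_+\|\ge\gamma\|u\|\ \text{ for all }u,\qquad \|Gw\|+g^Tw\ge\gamma\|w\|\ \text{ for all }w\ge0 .$$

**Proof:** Let $l$ be even, and let $e$ be the vector of ones. Take an orthonormal basis of $E\cap e^\perp$ as the rows of $G$. Let $a$ complete it to an orthonormal basis of $E$, with $a=0$ if $E\subset e^\perp$. Put $g=e/\sqrt l+|a|$, with the absolute value taken componentwise.

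The entries of $G^Tu$ sum to zero, so $\|(G^Tu)_+\|\ge\|G^Tu\|_1/(2\sqrt l)\ge\gamma\|u\|$.

Next write $w\ge0$ as $w'+w''$, with $w'\in E$ and $w''\in E^\perp$. Then $\|w'\|\le\|Gw\|+|a|^Tw$, and

$$2\gamma\|w''\|\le\|w''\|_1/\sqrt l\le e^Tw/\sqrt l+\|w'\|\le\|Gw\|+g^Tw .$$

These two estimates give the second inequality, since $1+1/(2\gamma)\le1/\gamma$.

For odd $l$, take the pair for $l-1$, and append a zero column to $G$ and an entry $1$ to $g$. **q.e.d.**

The next lemma embeds a system $B\xi=b'$, $0\le\xi\le\bar\xi$, in a well-conditioned program in which the upper bounds can be exceeded at a price.

**Lemma 2.4** *Let $n\ge3N$. Take $G,g$ from Lemma 2.3 with $l=n-2N$, and let $P:\Re^l\to\Re^N$ retain the first $N$ coordinates. Let $B$ have $N$ columns, with $\|B\|\le2$ and $\|(B^Tu)_+\|\ge\|u\|$ for all $u$. Suppose that $\|b'\|\le1$, $\bar\xi\ge0$, $\|\bar\xi\|\le2$, $c'\ge-\bar\xi$ and $\|c'\|\le8$. Let $d$ be the data of*

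$$\min\big\{c'^T\xi+(g+P^T\bar\xi)^Tw:\ B\xi=b',\ \ \xi+\zeta-Pw=\bar\xi,\ \ Gw=0,\ \ (\xi,\zeta,w)\ge0\big\}. \tag{3}$$

*Then $d/10\in\mathcal W_n$ for every $\kappa\ge\kappa_0$.*

**Proof:** We have $\|A\|^2\le4+3+1$, $\|b\|^2\le5$ and $\|c\|^2\le64+25$, so $\|d\|\le10$. It remains to verify Lemma 2.1 with $\varrho=\gamma/10$.

For (a), take multipliers $(u,u',u'')$ for the three groups of rows, and let $h$ be the norm of the positive part of

$$(B^Tu+u',\ \ u',\ \ G^Tu''-P^Tu').$$

The second block gives $\|u'_+\|\le h$. The third block then gives $\|(G^Tu'')_+\|\le2h$, so $\|u''\|\le2h/\gamma$. It also gives $\|u'_-\|\le h+\|u''\|\le3h/\gamma$. The first block gives $\|u\|\le\|(B^Tu)_+\|\le h+\|u'_-\|\le4h/\gamma$. Hence $\|(u,u',u'')\|\le10h/\gamma$.

For (b), let $x=(\xi,\zeta,w)\ge0$ and $h=\max\{\|Ax\|,c^Tx\}$. The vector $r=\xi+\zeta-Pw$ has norm at most $h$, and $c'^T\xi\ge-\bar\xi^T(Pw+r)$. Therefore $g^Tw\le c^Tx+2h\le3h$, and Lemma 2.3 gives $\|w\|\le4h/\gamma$. Finally $\|(\xi,\zeta)\|\le\|\xi+\zeta\|\le5h/\gamma$, so $\|x\|\le9h/\gamma$. **q.e.d.**

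## 3 Lower bounds on changes in near-optimal solutions

We begin with the main lower bound.

**Theorem 3.1** *Let $\kappa\ge\kappa_0$, $n\ge9$, $0<\epsilon\le1/4000$ and $0\le\delta\le\epsilon$. For every monotone $(\epsilon,\delta)$-rule there are instances $d,\bar d\in\mathcal W_n$, differing in exactly one entry of $b$, such that*

$$\|x(\bar d)-x(d)\|\ \ge\ \frac1{500}\min\Big\{\frac{n^{1/4}}\epsilon,\ \frac1{\sqrt{\epsilon\delta}}\Big\}\,\|\bar d-d\| .$$

The idea of the construction is as follows. There are $k\approx\sqrt n$ variables of size $k^{-1/2}$. Each is weakly tied to $k$ targets, and deviations from the targets are charged. A rule could hide a change in one target by leaving some slack in the corresponding deviation. However, there are $k^2$ targets, and accuracy forces most of them to have almost no slack. If we raise the price of one such deviation, monotonicity pins the variable to that target. Changing the target alters $b$ by about $\epsilon/k$ and moves the variable by about $k^{-1/2}$. All instances in the proof have the same matrix $A$.

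**Proof of Theorem 3.1:** Fix an integer $k$ with $1\le k\le\min\{\sqrt n/3,\ \epsilon/\delta\}$. Put

$$\epsilon_1=10\epsilon,\qquad \delta_1=10\delta\le\epsilon_1/k,\qquad \lambda=100\epsilon_1\le1/4 .$$

*Step 1: the instances.* Let $\xi=(v,t^+,t^-)$, where $v\in\Re^k$ and $t^\pm$ are indexed by the pairs $(i,j)\in\{1,\dots,k\}^2$. Thus $N=2k^2+k\le n/3$. Abbreviate

$$q_i=\sqrt k\,v_i,\qquad T_{ij}=t^+_{ij}+t^-_{ij}.$$

For $\beta\in\{0,1\}^{k\times k}$, let $B\xi=b'$ be the system

$$\frac\lambda kq_i-t^+_{ij}+t^-_{ij}=\frac\lambda k\beta_{ij}\qquad\text{for all }i,j. \tag{4}$$

For $\sigma\in\{0,1\}^k$, define the cost by

$$c'^T\xi=\frac{2\lambda}k\sum_i(1-2\sigma_i)q_i+\frac1k\sum_{i,j}T_{ij}.$$

Let $\bar\xi$ have entries $k^{-1/2}$ in the positions of $v$ and $1/k$ elsewhere. Then $\|\bar\xi\|=\sqrt3$, $|c'|\le\bar\xi$, $\|b'\|\le\lambda$ and $\|B\|^2\le\lambda^2+2$. Since $B$ contains the blocks $I$ and $-I$, we also have $\|(B^Tu)_+\|\ge\|u\|$. So Lemma 2.4 applies.

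Call the resulting instance (3) $d(\beta,\sigma)$. By the *output* for an instance $d$ of the form (3) we mean $x(d/10)$. With respect to $d$, it has residual at most $\delta_1$ and objective value at most $z(d)+\epsilon_1$. If $r_{ij}$ is its residual in (4), then

$$\frac\lambda k|q_i-\beta_{ij}|\le T_{ij}+|r_{ij}|\le T_{ij}+\delta_1 . \tag{5}$$

*Step 2: the consequence of accuracy.* Let $J=\{(i,j):\beta_{ij}\ne\sigma_i\}$. We claim that the output for $d(\beta,\sigma)$ satisfies

$$\frac1k\sum_{(i,j)\notin J}T_{ij}\le3\epsilon_1 . \tag{6}$$

The point given by $q=\sigma$, $t_{ij}^\pm=\frac\lambda k(\sigma_i-\beta_{ij})_\pm$, $\zeta=\bar\xi-\xi$ and $w=0$ is feasible. Hence the optimal value is at most

$$z_0=\frac{\lambda|J|}{k^2}-\frac{2\lambda}k\sum_i\sigma_i .$$

Now consider the output. The second group of rows in (3) gives $w_i\ge(v_i-k^{-1/2})_+-|r'_i|$ for $i\le k$, where $\|r'\|\le\delta_1$. The cost of $w$ is therefore at least

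$$k^{-1/2}\sum_{i\le k}w_i\ \ge\ \frac1k\sum_i(q_i-1)_+-\delta_1 .$$

Since $q_i\ge0$ and $\lambda\le1/4$, for either value of $\sigma_i$ we have

$$2\lambda(1-2\sigma_i)q_i+(q_i-1)_+\ \ge\ 2\lambda\big(|q_i-\sigma_i|-\sigma_i\big).$$

For $(i,j)\in J$, inequality (5) gives $T_{ij}\ge\frac\lambda k(1-|q_i-\sigma_i|)-|r_{ij}|$. As $\sum_{i,j}|r_{ij}|\le k\delta_1$, it follows that

$$\frac1k\sum_{(i,j)\in J}T_{ij}\ \ge\ \frac{\lambda|J|}{k^2}-\frac\lambda k\sum_i|q_i-\sigma_i|-\delta_1 .$$

Combining the last three displays, the objective value of the output is at least

$$z_0+\frac\lambda k\sum_i|q_i-\sigma_i|+\frac1k\sum_{(i,j)\notin J}T_{ij}-2\delta_1 .$$

It is also at most $z_0+\epsilon_1$. This proves (6).

*Step 3: choice of a target.* Choose $\beta$, $\sigma$ and $(i,j)$ independently and uniformly. By (6), the expectation of $T_{ij}\mathbf 1\{\beta_{ij}=\sigma_i\}$ is at most $3\epsilon_1/k$. We can therefore fix $(i,j)$, and all bits other than $\beta_{ij}$ and $\sigma_i$, so that the conditional expectation obeys the same bound.

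For $a\in\{0,1\}$, let $d^a=(A,b^a,c^a)$ be the instance with $\beta_{ij}=\sigma_i=a$. Let $q^a$ and $T^a$ be the values of $q_i$ and $T_{ij}$ in its output. The conditional expectation equals $(T^0+T^1)/4$, so

$$T^0+T^1\le12\epsilon_1/k . \tag{7}$$

*Step 4: the consequence of monotonicity.* The vectors $c^0$ and $c^1$ differ only in the cost of $v_i$. Obtain $\hat c$ from either one by setting that cost to zero and adding $4$ to the costs of $t^+_{ij}$ and $t^-_{ij}$. Lemma 2.4 still applies, because $\sqrt3+4\sqrt2<8$. Let $\hat q^a$ and $\hat T^a$ be the values of $q_i$ and $T_{ij}$ in the output for $\hat d^a=(A,b^a,\hat c)$.

Apply (1) to $d^a/10$ and $\hat d^a/10$, and then use (5) for both outputs:

$$4(\hat T^a-T^a)\ \le\ \frac{2\lambda}k|\hat q^a-q^a|\ \le\ 2(\hat T^a+T^a+2\delta_1).$$

Hence $\hat T^a\le3T^a+2\delta_1$. By (5) and (7),

$$\frac\lambda k\big(|\hat q^0|+|\hat q^1-1|\big)\ \le\ 3(T^0+T^1)+6\delta_1\ \le\ \frac{42\epsilon_1}k .$$

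Since $\lambda=100\epsilon_1$, this gives $\hat q^1-\hat q^0\ge1/2$. So the two outputs are at distance at least $1/(2\sqrt k)$.

The instances $\hat d^0/10$ and $\hat d^1/10$ differ in one entry of $b$, by $\lambda/(10k)=100\epsilon/k$. The ratio of the two distances is at least $\sqrt k/(200\epsilon)$. The largest admissible $k$ is at least $\frac16\min\{\sqrt n,\epsilon/\delta\}$, and $200\sqrt6<500$. **q.e.d.**

**Corollary 3.1** *For $\kappa,n,\epsilon,\delta$ as in Theorem 3.1, every $(\epsilon,\delta)$-rule, monotone or not, has Lipschitz constant at least $1/(800\epsilon)$.*

**Proof:** Steps 1–3 do not use monotonicity. With $k=1$, (5) and (7) give $q^1-q^0\ge1/2$, while $\|d^1-d^0\|/10=4\lambda/10=400\epsilon$. **q.e.d.**

The logarithmic barrier is much more sensitive than Theorem 3.1 requires.

**Theorem 3.2** *Let $\kappa\ge\kappa_0$ and $n\ge9$. Suppose that, for a fixed $\mu$, the central trajectory point is $\epsilon$-optimal for every $d\in\mathcal W_n$. Then its Lipschitz constant is at least $(n-2)/(4\epsilon)$.*

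**Proof:** Take $G,g$ from Lemma 2.3 with $l=n-2$. For $|t|\le1$, let $d_t$ be the data of

$$\min\{g^Tw-t(x_1-x_2):\ Gw=0,\ x_1+x_2=1,\ (x_1,x_2,w)\ge0\}.$$

We check Lemma 2.1, writing $h$ for the maximum on its left side. In (a), the multipliers of the two groups of rows have norms at most $h/\gamma$ and $h$. In (b), $x_1+x_2\le h$ and $g^Tw\le2h$, so $\|w\|\le3h/\gamma$. Thus $d_t/10\in\mathcal W_n$.

The barrier problem for $d_t/10$ splits into two blocks. Taking the inner product of the stationarity condition for $w$ with $w$ gives $g^Tw/10=(n-2)\mu$. Since $z(d_0)=0$, accuracy forces $\mu\le\epsilon/(n-2)$.

In the other block, $q=x_1-x_2$ satisfies $t/10=2\mu q/(1-q^2)$. Between the parameter values $0$ and $t$, the solution moves by $|q|/\sqrt2$ and the scaled data by $\sqrt2|t|/10$. The ratio tends to $1/(4\mu)$ as $t\to0$. **q.e.d.**

The bounds of [14] are stated for arbitrary norms. In that generality, a simple averaging argument on the cube shows that no exactly feasible rule avoids the factor $n$.

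**Proposition 3.1** *Give $\Re^n$ and $\Re^m$ the maximum norm, and let $\kappa\ge6$, $n\ge2$ and $0<\epsilon\le1/4$. Every $(\epsilon,0)$-rule has Lipschitz constant at least $\lfloor n/2\rfloor/(16\epsilon)$.*

**Proof:** Let $k=\lfloor n/2\rfloor$. Use the rows $\frac12(x_j+x_{k+j})=\frac12$ for $j\le k$, together with $\frac12x_n=\frac12$ if $n$ is odd. If $A^Tu\le v$, then

$$\|u\|_1=2\|u_+\|_1-2b^Tu\le4\|v\|_1-2b^Tu .$$

Also $\|Ax\|_\infty\ge\|x\|_\infty/2$ for $x\ge0$. By Lemma 2.1, every cost with $\|c\|_1\le1$ gives an instance in $\mathcal W_n$.

Put $q_j=x_j-x_{k+j}$. For $\sigma\in\{-1,1\}^k$, take the objective $-\frac{2\epsilon}k\sum_j\sigma_jq_j$. Accuracy requires $\frac1k\sum_j\sigma_jq_j\ge\frac12$. Averaging over $\sigma$ and $j$, we find two sign vectors that differ only in position $j$ and whose values of $q_j$ differ by at least $1$. The solutions are at distance at least $1/2$, and the costs are at distance $8\epsilon/k$. **q.e.d.**

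## 4 Upper bounds on changes in near-optimal solutions

Throughout this section $\kappa\ge1$ and $0<\epsilon\le1$, and $x^*,y^*$ are optimal solutions as in Lemma 2.2. When comparing instances $d,\bar d\in\mathcal W_n$ with associated vectors $(x,y)$ and $(\bar x,\bar y)$, we write $\Delta x=\bar x-x$, and similarly for other quantities. We also put

$$D=\|\bar d-d\|,\qquad f=\Delta c-(\Delta A)^T\bar y,\qquad r=\Delta b-(\Delta A)\bar x .$$

In each proof below, $\bar x$ and $\bar y$ have norm $O(1)$, so $f$ and $r$ have norm $O(D)$.

Define $\tau=\epsilon/(6\kappa^4)$, $\eta=\tau/\sqrt n$, and

$$\phi(x)=\frac\tau2\|x\|^2+\eta\sum_{j=1}^n\psi(x_j/\eta),\qquad \psi(a)=\begin{cases}a-1-\ln a,&0<a\le1,\\0,&a\ge1.\end{cases}$$

**Theorem 4.1** *The minimizer of $c^Tx+\phi(x)$ subject to $Ax=b$, $x>0$, defines a monotone $(\epsilon,0)$-rule with Lipschitz constant $O(n^{1/4}/\epsilon)$.*

This barrier is separable, continuously differentiable, and independent of the data. By Theorem 3.1, allowing dependence on $A$ and $b$ cannot improve its order in $n$ or $\epsilon$. Its logarithmic term has weight of order $\epsilon/\sqrt n$ rather than $\epsilon/n$, but it acts only near the boundary.

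**Proof of Theorem 4.1:** The function $\phi$ is strongly convex and tends to infinity at the boundary of the orthant, so the minimizer $x$ exists and is unique. It satisfies (1), as noted in Section 1. For some $y$,

$$c+\tau x-A^Ty=s,\qquad\text{where } s_j=(\eta/x_j-1)_+ .$$

Since $s_j>0$ only when $x_j<\eta$, we have $s^Tx\le\eta\|s\|_1\le\tau\|s\|$. Consequently

$$c^Tx-z(d)+\tau x^T(x-x^*)=s^T(x-x^*)\le\tau\|s\| . \tag{8}$$

We first bound $x$, $y$ and $s$. From (8), $\|x\|^2\le\kappa^2\|x\|+\|s\|$, and so $\|x\|\le\kappa^2+\|s\|$. Next, $A^Ty\le c+\tau x$ and

$$-b^Ty=s^Tx-c^Tx-\tau\|x\|^2\le\tau\|s\|+\kappa .$$

Lemma 2.1(a) therefore gives

$$\|y\|\le\kappa(\kappa+\tau\kappa^2+\tau\|s\|)\le\kappa^2+\tfrac16(1+\|s\|).$$

Substituting these bounds into $\|s\|\le1+\tau\|x\|+\|y\|$ yields

$$\|s\|\le4\kappa^2,\qquad \|x\|\le5\kappa^2,\qquad \|y\|\le2\kappa^2 .$$

By (8), $c^Tx-z(d)\le\tau(\|s\|+\|x^*\|^2/4)\le\epsilon$, which is the required accuracy.

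Every coordinate satisfies $x_j\ge\eta/(1+s_j)\ge\eta/(5\kappa^2)$. On that half-line, each component of $\nabla\phi$ has difference quotients between $\tau$ and

$$\Lambda=26\kappa^4\sqrt n/\tau .$$

Now compare two instances. Let $u=\nabla\phi(x)=A^Ty-c$ and $Q=(\Delta u^T\Delta x)^{1/2}$. The bounds on the difference quotients give

$$\|\Delta x\|\le Q/\sqrt\tau,\qquad \|\Delta u\|\le\sqrt\Lambda\,Q .$$

We have $A\Delta x=r$ and $\Delta u=A^T\Delta y-f$. By Lemma 2.2, $\|\Delta y\|\le\kappa(\sqrt\Lambda\,Q+\|f\|)$. Since $\Lambda\ge1/\tau\ge1$,

$$Q^2=r^T\Delta y-f^T\Delta x=O\big(D\sqrt\Lambda\,Q+D^2\big).$$

Hence $Q=O(D\sqrt\Lambda)$, and $\|\Delta x\|=O(D\sqrt{\Lambda/\tau})=O(Dn^{1/4}/\epsilon)$. **q.e.d.**

The other term in Theorem 3.1 is matched by a classical device: quadratic regularization (see, for example, [11]) combined with a quadratic penalty.

**Theorem 4.2** *Let $0<\delta\le\epsilon$, $\alpha=\epsilon/(3\kappa^4)$ and $\omega=\delta/(3\kappa^4)$. The minimizer of*

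$$c^Tx+\frac\alpha2\|x\|^2+\frac1{2\omega}\|Ax-b\|^2\qquad\text{over }x\ge0$$

*defines a monotone $(\epsilon,\delta)$-rule with $\|x(d)\|\le2\kappa^2$ and Lipschitz constant $O(1/\sqrt{\epsilon\delta})$. The residual $b-Ax(d)$ has Lipschitz constant $O(1)$.*

**Proof:** Monotonicity again follows from Section 1. Put $y=(b-Ax)/\omega$ and $s=c+\alpha x-A^Ty$, so that $s\ge0$ and $s^Tx=0$. With $s^*=c-A^Ty^*$, complementarity gives $(s-s^*)^T(x-x^*)\le0$. This reads

$$\alpha x^T(x-x^*)+\omega y^T(y-y^*)\le0 .$$

By the Cauchy–Schwarz inequality, $\alpha\|x\|^2\le\alpha\|x^*\|^2+\omega\|y^*\|^2$, so $\|x\|\le2\kappa^2$.

Also $A^Ty\le c+\alpha x$ and $-b^Ty=-c^Tx-\alpha\|x\|^2-\omega\|y\|^2\le\|x\|$. Lemma 2.1(a) gives $\|y\|\le3\kappa^3$, and hence $\|Ax-b\|\le\delta$. From $s^T(x-x^*)\le0$ we obtain

$$c^Tx-z(d)\le\alpha x^T(x^*-x)-\omega\|y\|^2\le\alpha\kappa^4/4\le\epsilon .$$

For two instances, $\Delta s=f+\alpha\Delta x-A^T\Delta y$ and $A\Delta x=r-\omega\Delta y$. Since $\Delta s^T\Delta x\le0$,

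$$Q^2:=\alpha\|\Delta x\|^2+\omega\|\Delta y\|^2\le r^T\Delta y-f^T\Delta x=O(DQ/\sqrt\omega).$$

Thus $\|\Delta x\|=O(D/\sqrt{\alpha\omega})$ and $\|\omega\Delta y\|=O(D)$. **q.e.d.**

Theorems 3.1, 4.1 and 4.2 establish the estimate for $L_{\rm mon}$ in (2). The next theorem, proved in Section 5, combines with Corollary 3.1 to give the estimate for $L_{\rm all}$.

**Theorem 4.3** *For every $n$ there is an $(\epsilon,0)$-rule with Lipschitz constant $O(1/\epsilon)$.*

The rule is obtained by removing the residual from the rule of Theorem 4.2. Theorem 3.1 shows that, in its parameter range and for large $n$, any such correction must destroy monotonicity.

It remains to match Theorem 3.2 and Proposition 3.1. The argument is a finite-difference form of the familiar Dikin ellipsoid estimate, and we include it for completeness.

**Proposition 4.1** *For arbitrary norms on $\Re^n$ and $\Re^m$, the central trajectory point with $\mu=\epsilon/n$ defines an $(\epsilon,0)$-rule with Lipschitz constant $O(n/\epsilon)$.*

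**Proof:** The primal-dual central point $(x,y,s)$ satisfies $s=c-A^Ty$ and $x_js_j=\mu$, so its duality gap is $\epsilon$. By [14, Theorem 3.1], $\|x\|$ and $\|y\|_*$ are at most $\mathcal C(d)^2+n\mu/\rho(d)\le2\kappa^2$. Hence $\|s\|_*=O(1)$ as well.

For two instances, $A\Delta x=r$ and $\Delta s=f-A^T\Delta y$. Define $\theta\ge0$ by

$$\theta^2=-\frac{\Delta x^T\Delta s}\mu=\sum_j\frac{(\Delta x_j)^2}{x_j\bar x_j}=\sum_j\frac{(\Delta s_j)^2}{s_j\bar s_j}.$$

Then $|\Delta x|\le\theta(x+\bar x)$ and $|\Delta s|\le\theta(s+\bar s)$. It follows that $c^T\Delta x=s^T\Delta x+y^Tr$ and $b^T\Delta y=x^T(f-\Delta s)$ are both $O(\theta+D)$ in absolute value.

Apply Lemma 2.1(b) to $\Delta x+\theta(x+\bar x)\ge0$, and Lemma 2.1(a) to $A^T\Delta y\le f+\theta(s+\bar s)$. This shows that $\|\Delta x\|$ and $\|\Delta y\|_*$ are $O(\theta+D)$. Therefore

$$\mu\theta^2=r^T\Delta y-f^T\Delta x=O\big(D(\theta+D)\big).$$

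So $\theta=O(D/\mu)$, and $\|\Delta x\|=O(D/\mu)$. **q.e.d.**

## 5 Lipschitz solutions of parametric linear systems

To prove Theorem 4.3, we need nonnegative solutions of a family of linear systems that vary with the system in a Lipschitz manner, with no loss in the dimension. For a fixed surjection from a cone, de Jeu and Messerschmidt [5] constructed continuous right inverses, and Messerschmidt [12] obtained selections that are pointwise Lipschitz on a dense set. Here we need a global bound while the matrix also varies.

The reduction to weighted quadratic inequalities below follows the duality method used by Ball [2] for Lipschitz extension. Estimate (11) is an elementary relative of Calderón's commutator estimate [4].

**Lemma 5.1** *Let $\Omega$ be a metric space with distances $a_{ij}$. For $i\in\Omega$, let $M_i\in\Re^{m\times l}$ and $v_i\in\Re^m$ satisfy the following:*

*(i) for every $v\in\Re^m$ there is $\xi\ge0$ with $M_i\xi=v$ and $\|\xi\|\le\|v\|$;*

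*(ii) $\|M_i-M_j\|\le a_{ij}/4$;*

*(iii) $\|v_i\|\le1$ and $\|v_i-v_j\|\le a_{ij}$.*

*Then there are $\xi_i\ge0$ with $M_i\xi_i=v_i$, $\|\xi_i\|\le3$ and $\|\xi_i-\xi_j\|\le3a_{ij}$ for all $i,j\in\Omega$.*

**Proof:** The required conditions define closed subsets of a product of compact balls. By Tychonoff's theorem, we may assume that $\Omega$ is finite.

Let $S$ be the convex set of families $\xi=(\xi_i)$ with $\xi_i\ge0$ and $M_i\xi_i=v_i$. It is nonempty by (i). Suppose that the conclusion fails. Then the convex inequalities $\|\xi_i\|^2<9$ and $\|\xi_i-\xi_j\|^2<9a_{ij}^2$, $i\ne j$, have no common solution in $S$. By the theorem of the alternative [20, Theorem 21.1], there are $\lambda_i\ge0$ and $w_{ij}=w_{ji}\ge0$, with $\sum_i\lambda_i+\sum_{i<j}w_{ij}a_{ij}^2=1$, such that

$$\sum_i\lambda_i\|\xi_i\|^2+\mathcal E(\xi,\xi)\ge9\qquad\text{for all }\xi\in S. \tag{9}$$

Here $\mathcal E(g,f)=\sum_{i<j}w_{ij}(g_i-g_j)^T(f_i-f_j)$. We will construct a member of $S$ that violates (9).

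Define

$$\nu_i=\lambda_i+\frac12\sum_jw_{ij}a_{ij}^2+\frac1{8|\Omega|},\qquad \langle g,f\rangle=\sum_i\nu_i\,g_i^Tf_i,\qquad \|f\|_\nu^2=\langle f,f\rangle .$$

Then $\sum_i\nu_i=9/8$. Let $H$ be the scalar matrix that acts on families of vectors by

$$(Hf)_i=f_i+\nu_i^{-1}\sum_jw_{ij}(f_i-f_j).$$

We have $\langle g,Hf\rangle=\langle g,f\rangle+\mathcal E(g,f)$, so $H$ is self-adjoint with spectrum in $[1,\infty)$. The matrix $H+t^2I$ has nonpositive off-diagonal entries and positive row sums, so its inverse $R_t$ has nonnegative entries. The same is then true of

$$R=H^{-1/2}=\frac2\pi\int_0^\infty R_t\,dt .$$

Write $(Mf)_i=M_if_i$. We next show that $M$ nearly commutes with $R$. Expanding the definitions gives

$$\langle g,(HM-MH)f\rangle=\sum_{i<j}w_{ij}\Big[(g_i-g_j)^T(M_i-M_j)\frac{f_i+f_j}2-\frac{(g_i+g_j)^T}2(M_i-M_j)(f_i-f_j)\Big].$$

By the choice of $\nu$, we have $\sum_{i<j}w_{ij}a_{ij}^2\|(f_i+f_j)/2\|^2\le\|f\|_\nu^2$. Also $\mathcal E(f,f)\le\|H^{1/2}f\|_\nu^2$. Hence (ii) and the Cauchy–Schwarz inequality give

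$$|\langle g,(HM-MH)f\rangle|\le\tfrac14\big(\|H^{1/2}g\|_\nu\|f\|_\nu+\|g\|_\nu\|H^{1/2}f\|_\nu\big). \tag{10}$$

Let $Z=H^{1/2}(MR-RM)$. Since $MR_t-R_tM=R_t(HM-MH)R_t$,

$$\langle g,Zf\rangle=\frac2\pi\int_0^\infty\big\langle R_tH^{1/2}g,\ (HM-MH)R_tf\big\rangle\,dt .$$

With respect to $\|\cdot\|_\nu$, the operators $HR_t$, $R_t$ and $H^{1/2}R_t$ have norms at most $1$, $(1+t^2)^{-1}$ and $(1+t^2)^{-1/2}$. By (10), the integrand is at most $\frac12(1+t^2)^{-1}\|g\|_\nu\|f\|_\nu$ in absolute value. Therefore

$$\|Zf\|_\nu\le\tfrac12\|f\|_\nu . \tag{11}$$

Set $u^0=H^{1/2}v$. By (iii), $\|u^0\|_\nu^2\le9/8+1$. Given $u^k$, apply (i) at each point of $\Omega$ to choose $\zeta^k\ge0$ with $M\zeta^k=u^k$ and $\|\zeta^k\|_\nu\le\|u^k\|_\nu$, and put $u^{k+1}=-Z\zeta^k$. By (11), the series $\zeta=\sum_k\zeta^k$ converges, and

$$\zeta\ge0,\qquad (M+Z)\zeta=u^0,\qquad \|\zeta\|_\nu\le2\|u^0\|_\nu .$$

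Finally let $\xi=R\zeta\ge0$. Since $H^{1/2}MR=M+Z$, we have $M\xi=v$, so $\xi\in S$. But

$$\|\xi\|_\nu^2+\mathcal E(\xi,\xi)=\|\zeta\|_\nu^2\le17/2 ,$$

which contradicts (9) because $\nu_i\ge\lambda_i$. **q.e.d.**

**Proof of Theorem 4.3:** Fix the number of rows. Let $\tilde x(d)$ be the rule of Theorem 4.2 with both tolerances equal to $\epsilon'=\epsilon/(7\kappa^2)$. Its residual $r_d=b-A\tilde x(d)$ has norm at most $\epsilon'$ and Lipschitz constant at most some $L_0=O(1)$.

We apply Lemma 5.1 to the instances in $\mathcal W_n$ with this number of rows. Take the distance to be $\ell\|d-\bar d\|$, where $\ell=\max\{L_0/\epsilon',\,6\kappa\}$, and put

$$M_d=\kappa\,[A,\ -b],\qquad v_d=r_d/\epsilon' .$$

The compact convex set $\{M_d\xi:\xi\ge0,\ \|\xi\|\le1\}$ has support function $\|(M_d^Tu)_+\|$, which is at least $\|u\|$ by Lemma 2.1(a). So this set contains the unit ball, and (i) holds. Condition (ii) holds because $\|M_d-M_{\bar d}\|\le\sqrt2\,\kappa\|d-\bar d\|$. Condition (iii) holds by the choice of $\ell$.

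Multiplying the resulting solutions by $\kappa\epsilon'$, we obtain $(\xi_d,\theta_d)\ge0$ in $\Re^n\times\Re$ with

$$A\xi_d-b\theta_d=r_d,\qquad \|(\xi_d,\theta_d)\|\le3\kappa\epsilon',$$

and with Lipschitz constant at most $3\kappa\epsilon'\ell=O(1)$ as a function of $d$. Define

$$x(d)=\frac{\tilde x(d)+\xi_d}{1+\theta_d}.$$

Then $x(d)\ge0$ and $Ax(d)=b$. Since $|z(d)|\le\kappa$,

$$(1+\theta_d)\big(c^Tx(d)-z(d)\big)=c^T\tilde x(d)-z(d)+c^T\xi_d-\theta_dz(d)\le(1+3\kappa+3\kappa^2)\epsilon'\le\epsilon .$$

The numerator of $x(d)$ has norm $O(1)$ and Lipschitz constant $O(1/\epsilon)$. The denominator is at least $1$ and has Lipschitz constant $O(1)$. So $x(d)$ has Lipschitz constant $O(1/\epsilon)$. **q.e.d.**
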